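\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[round]{natbib}
\setenumerate{label=(\roman*)}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf T}}

\title{Identification of multinomial choice models with endogenous covariates and two groups of consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing nonparametric results for consumer-level demand with endogenous prices require as many continuous consumer characteristics as there are goods, and instruments for all prices. This paper shows that in random coefficients models with two or more inside goods, one binary characteristic is enough. Under a generic rank condition, the choices of two groups of consumers reveal the unobserved product qualities. These qualities can then serve as special covariates and identify the joint distribution of all random slopes and intercepts, even though every observed covariate is bounded. Instruments are needed only for the mean slopes.
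\end{abstract}

\section{Introduction}

This paper considers random coefficients multinomial choice models in which goods have unobserved qualities, or demand shocks, that vary across markets and may depend on prices in an arbitrary way \citep{blp95}. I show that, under a rank condition, the choices of just \emph{two} groups of consumers (say, rich and poor) reveal these shocks for any number $J\geq2$ of inside goods. No distribution is parametrized, the groups may differ in an unrestricted way, and the covariates may lie in an arbitrarily small open set. Instruments are needed only for the means of the random slopes. In particular, one instrument for the price of one good identifies all $J^2$ price elasticities.

The starting point is \citet{kashaev}, who showed that a latent variable can replace the observed full-support covariate used in, for example, \citet{lewbel} and \citet{foxgandhi}. In his model a scalar demographic shifts a random slope, and the slope becomes the special covariate. This requires either a normal slope, or a completeness condition together with covariates that can be taken to zero. It also requires the structural demand function as an input. For endogenous prices he points to the results published in \citet{bh24} and leaves the detailed analysis open. But those results need at least $J$ continuous consumer characteristics that move utilities in all directions, and instruments for all prices that satisfy a completeness condition. A scalar demographic interacted with price moves utilities along one line only.

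My argument uses a restriction that the model already contains. The Jacobian of demand with respect to qualities is symmetric, and so is its Jacobian with respect to prices. With one group of consumers this does not help, because any distribution of tastes fits the data once the shocks are chosen suitably. With two groups, the same shocks must make the Jacobians of both groups symmetric. This turns out to determine the shocks.

I provide three results. The first identifies the shocks, and hence demand, from two groups under the rank condition. If the shocks have full support, they act as latent special covariates and identify the joint distribution of slopes and intercepts. This needs light-tailed slopes, but not normality, completeness, zero in the support of the covariates, or independence between slopes and intercepts. The second result shows that the rank condition is generic. In mixed logit models with light-tailed mixing distributions, it holds \emph{if and only if} the two groups differ. The third result dispenses with smoothness and with the rank condition when the shocks have full support and the group shifts the slope additively, as in \citet{kashaev}. Three groups then suffice for almost every value of the shifts.

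To my knowledge, these are the first results in which a discrete consumer characteristic identifies demand with endogenous prices and an unknown distribution of intercepts. In parametric models it is well understood that consumer-level data leave only the mean coefficients to be found by other means \citep{blp04}, and \citet[Section~5]{bh24} discuss how additional structure reduces their data requirements. With market-level data, \citet{bh14} use $2J$ instruments, while \citet{bchl} use $J$ price instruments and $J$ proxies for the shocks. Given the structural demand function, \citet{fkrb} and \citet{ar20} identify the distribution of slopes from covariates near zero. The former take the distribution of intercepts as known and the latter do not recover it.

Several ingredients are borrowed. Inversion of demand goes back to \citet{berry94}; see also \citet{bgh}. Symmetry is classical \citep{mcfadden}, and \citet{ar19,ar20} use it for identification with observed utility shifters. \citet{dhk} recover random coefficients after identifying demand shocks with instruments. The passage from utility indexes to the joint distribution of coefficients is as in \citet{masten} and \citet{gg}. Finally, the idea that prescribing the eigenvectors of a Jacobian restricts its eigenvalues appears in the theory of conservation laws \citep{jk}.

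The results do not nest those of \citet{bh24}, who require neither utility maximization nor utility that is linear in prices. Nor do they cover data without demand shocks, because variation in the shocks is what I exploit. I study identification only.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:np}--\ref{sec:shift} state the three results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

\section{Multinomial Choice}\label{sec:model}

There is a population of markets. In each of them consumers choose from $Y=\{0,1,\dots,J\}$. The outside option $y=0$ gives zero utility, and good $y\neq0$ gives\footnote{Random objects are in bold. For a map $f$ into $\R^J$, $\partial_\xi f$ is the matrix with entries $\partial f_y/\partial\xi_{y'}$, and $\partial_{z^k}f$ is defined in the same way.}
\begin{equation}\label{eq:u}
\bm\xi_y+\bm z_y\tr\bm v+\bm\varepsilon_y .
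\end{equation}
A market is a realization $(\xi,z)$ of $(\bm\xi,\bm z)$. The vector of shocks $\xi\in\R^J$ is unobserved. The $J\times K$ matrix of characteristics $z$ is observed and has rows $z_y\tr$ and columns $z^k$. The leading case is $K=1$, with $z_y$ the price of good $y$. A consumer has latent slopes $\bm v\in\R^K$, latent intercepts $\bm\varepsilon\in\R^J$, and an observed group $\bm d$ in a finite set $D\supseteq\{0,1\}$. I condition on all other covariates and suppress them. Their random coefficients are part of $\bm\varepsilon$.

\begin{assumption}[Data]\label{a:data}
The analyst knows the joint distribution across markets of $\bm z$ and $(\bm s_d)_{d\in D}$, where $\bm s_d\in\R^J$ lists the probabilities with which group $d$ buys the inside goods.
\end{assumption}

\begin{assumption}[Exclusion and support]\label{a:excl}\leavevmode
\begin{enumerate}
\item Conditional on $\bm d=d$, the pair $(\bm v,\bm\varepsilon)$ is independent of $(\bm\xi,\bm z)$. Its distribution is denoted by $F_d$.
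\item Conditional on $(\bm d,\bm v)$, the vector $\bm\varepsilon$ has a positive density on $\R^J$.
\item The support $M$ of $(\bm\xi,\bm z)$ is the closure of a connected open set $M^\circ\subseteq\R^J\times\R^{J\times K}$.
\end{enumerate}
\end{assumption}

Assumption~\ref{a:excl}(i) leaves the relation between the distributions $F_d$ unrestricted and allows slopes and intercepts to be dependent.\footnote{A positive random coefficient on $\bm\xi_y$ is therefore also covered, since utility can be divided by it.} Part (ii) makes demand invertible. Part (iii) says that the shocks vary conditional on $\bm z$, as is natural when prices also respond to cost shocks. It does not otherwise restrict the dependence between $\bm\xi$ and $\bm z$, and $M$ may be arbitrarily small.

A \emph{structure} consists of $(F_d)_{d\in D}$ and the distribution of $(\bm\xi,\bm z)$. Let $\sigma_d(\xi,z)\in\R^J$ be the demand generated by $F_d$, so that $\bm s_d=\sigma_d(\bm\xi,\bm z)$. Mark a competing structure with tildes. To fit the choices of group $0$ in market $(\xi,z)$, it must assign to this market the unique shock $\Phi(\xi,z)$ that solves $\tilde\sigma_0(\Phi(\xi,z),z)=\sigma_0(\xi,z)$. If the two structures are observationally equivalent, then (see Appendix~\ref{app:prelim})
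\begin{equation}\label{eq:oe}
\tilde\sigma_d(\Phi(\xi,z),z)=\sigma_d(\xi,z)\qquad\text{for all }(\xi,z)\in M\text{ and }d\in D.
\end{equation}

Some ambiguity is unavoidable. For $\lambda>0$, $\mu\in\R^K$, and $c\in\R^J$, the transformation
\begin{equation}\label{eq:norm}
(\bm\xi,\bm v,\bm\varepsilon)\mapsto(\lambda\bm\xi+\bm z\mu+c,\ \lambda\bm v-\mu,\ \lambda\bm\varepsilon-c)
\end{equation}
multiplies all utilities by $\lambda$ and changes no choice. Here $\lambda$ and $c$ are scale and location normalizations. The vector $\mu$ is the usual confounding of mean slopes with unobserved quality.

\begin{definition}
The shocks are \emph{identified up to \eqref{eq:norm}} if every observationally equivalent structure has $\Phi(\xi,z)=\lambda\xi+z\mu+c$ on $M$ for some constants $\lambda>0$, $\mu$, and $c$.
\end{definition}

Unless I say otherwise, the assumptions of a result are imposed on both the true and the competing structure.

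\section{Identification}

\subsection{Nonparametric Identification}\label{sec:np}

\begin{assumption}[Smoothness]\label{a:smooth}
$J\geq2$. For $d=0,1$, the map $\sigma_d$ is twice continuously differentiable and $H_d=\partial_\xi\sigma_d$ is nonsingular.
\end{assumption}

The substitution matrices $H_0$ and $H_1$ are symmetric and positive definite (Lemma~\ref{l:sym}). Hence
\[
N=H_0^{-1}H_1
\]
has real eigenvalues $\rho_1,\dots,\rho_J$. This matrix is observable: its transpose is the Jacobian of $s_1$ with respect to $s_0$ across markets with the same $z$.

Near a market at which the eigenvalues are distinct, choose continuously differentiable right eigenvectors $r_j$ and left eigenvectors $\ell_j$. Let
\[
\partial_j^\xi=\sum_{y=1}^Jr_{j,y}\frac{\partial}{\partial\xi_y},\qquad
\partial_j^k=\sum_{y=1}^Jr_{j,y}\frac{\partial}{\partial z_{yk}}
\]
be the derivatives obtained by moving the shocks, or the $k$-th characteristic, in the direction $r_j$. For $i\neq j$ define
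\[
a_{ij}=\ell_i\tr\partial_j^\xi r_j,\qquad b^k_{ij}=\ell_i\tr\partial_j^kr_j,\qquad
\Delta^k_{ij}=a_{ij}b^k_{ji}-a_{ji}b^k_{ij}.
\]
The numbers $a_{ij}$ and $b^k_{ij}$ measure how fast $r_j$ turns toward $r_i$ under these two moves.

\begin{definition}[Regular market]
A market is \emph{regular} if the eigenvalues of $N$ are distinct and the following graph on $\{1,\dots,J\}$ is connected: $i$ and $j$ are linked when $\Delta^k_{ij}\neq0$ for some $k$.
\end{definition}

Since $\ell_i\tr r_j=0$ for $i\neq j$, regularity does not depend on how the eigenvectors are scaled. It is also unaffected by \eqref{eq:norm}, which replaces $(a_{ij},b^k_{ij})$ by $(a_{ij}/\lambda,\ b^k_{ij}-\mu_ka_{ij}/\lambda)$. It fails if the groups are identical. It also fails if all consumers have the same slopes $v$, since then $b^k_{ij}=v_ka_{ij}$.

\begin{proposition}\label{p:main}
Suppose that Assumptions~\ref{a:data}--\ref{a:smooth} hold and that regular markets are dense in $M$ under the true structure. Then the shocks are identified up to \eqref{eq:norm}.
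\end{proposition}

Proposition~\ref{p:main} uses only groups $0$ and $1$, and it uses no instruments. The number of groups cannot be reduced, since every $\tilde F_0$ rationalizes the choices of a single group.

The proof has three steps. Symmetry for both groups forces the Jacobians of $\Phi$ with respect to $\xi$ and $z^k$ to commute with $N$, so their eigenvectors are known. Equality of the mixed partial derivatives of $\Phi$ then gives two linear equations, with determinant $\Delta^k_{ij}$, for the gaps between their $i$-th and $j$-th eigenvalues. At regular markets all gaps vanish, so the Jacobians are multiples of the identity, and with $J\geq2$ this makes $\Phi$ affine.

All that remains of the endogeneity problem is the vector $\mu$, and linear instrumental variables are enough to determine it.

\begin{corollary}\label{c:iv}
Suppose that the shocks are identified up to \eqref{eq:norm}. Suppose that the analyst also observes a market-level vector $\bm x$ such that $\operatorname{Cov}(\bm x,\bm\xi_1)=0$ and $\operatorname{Cov}(\bm x,\bm z_1)$ has rank $K$. Then $\mu=0$ for every observationally equivalent structure. Hence, in every market $(\xi,z)\in M$, the counterfactual demand $\sigma_d(\xi,z')$ is identified for all $d$ and all $z'$ with $(\xi,z')\in M$.
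\end{corollary}

When $K=1$, the instrument can be a single binary cost shifter. The next result uses the recovered shocks as special covariates.

\begin{corollary}\label{c:dist}
Suppose that the shocks are identified up to \eqref{eq:norm}, that $\E[\exp(\delta\lVert\bm v\rVert)]<\infty$ for some $\delta>0$, and that one of the following holds:
\begin{enumerate}
\item $M\supseteq\R^J\times Z$ for some nonempty open set $Z$;
\item every $\sigma_d$ is real analytic in $\xi$.
\end{enumerate}
Then the observationally equivalent structures are exactly the images of the true structure under \eqref{eq:norm}. In particular, with the instrument of Corollary~\ref{c:iv}, every $F_d$ is identified up to the scale and location normalizations.
\end{corollary}

The set $Z$ may be small and far from zero. In case (i) only a latent variable has full support, and in case (ii) no market-level variable needs it.

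\subsection{Logit Component}\label{sec:logit}

I now verify the rank condition for the models most often used in practice. The next assumption describes the true structure only. The analyst does not know that it holds.

\begin{assumption}\label{a:logit}\leavevmode
\begin{enumerate}
\item $\bm\varepsilon_y=\bm\theta_y+\kappa(\bm\zeta_y-\bm\zeta_0)$, where $\kappa>0$, the variables $\bm\zeta_0,\dots,\bm\zeta_J$ are i.i.d.\ standard Gumbel, and $\bm\theta$, $\bm\zeta$, and $(\bm v,\bm d)$ are mutually independent.
\item The moment generating function of $\bm\theta$ is finite on $\R^J$, and $\E\lVert\bm v\rVert^2<\infty$.
\item For $d=0,1$, the function $m_d(q)=\E[\exp(q\tr\bm v)\mid\bm d=d]$ is finite on an open convex cone $Q\subseteq\R^K$ that contains $z_1,\dots,z_J$ for all $(\xi,z)\in M$.
\end{enumerate}
\end{assumption}

Part (iii) holds with $Q=\R^K$ for normal or bounded slopes. It also allows a negative lognormal coefficient on positive prices. Since $\kappa$ may be arbitrarily small, parts (i) and (ii) cover a weakly dense set of distributions of the intercepts.

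\begin{proposition}\label{p:logit}
Suppose that $J\geq2$ and that the true structure satisfies Assumptions~\ref{a:excl} and~\ref{a:logit}. Then it satisfies Assumption~\ref{a:smooth}, and regular markets are dense in $M$ if and only if the distribution of $\bm v$ differs between groups $0$ and $1$.
\end{proposition}

Thus any difference between the slopes of the two groups, whether in means, variances, or shapes, identifies the shocks up to \eqref{eq:norm} within the whole smooth nonparametric class. The logit functional form is not what delivers identification. The proof also shows that the rank condition is generic.

\begin{corollary}\label{c:generic}
Let $(F_0,F_1)$ satisfy Assumptions~\ref{a:excl} and~\ref{a:smooth}, and let $(F_0^*,F_1^*)$ be plain logit models with different nonrandom slopes. For all but countably many $\alpha\in[0,1]$, regular markets are dense under the distributions $(1-\alpha)F_d+\alpha F_d^*$, $d=0,1$.
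\end{corollary}

\subsection{Additive Taste Shock}\label{sec:shift}

In \citet{kashaev} the demographic changes only the location of the slope. With this restriction and full support of the shocks, I need neither smoothness nor a rank condition, and $J=1$ is allowed.

\begin{assumption}\label{a:shift}\leavevmode
\begin{enumerate}
\item $\bm v=\tau_{\bm d}\beta+\bm e$, where $\beta\in\R^K\setminus\{0\}$ and the scalars $\tau_d$ are unknown, except that $\tau_0=0$ and $\tau_1=1$.
\item $(\bm e,\bm\varepsilon)$ is independent of $\bm d$ and has finite second moments.
\item $M=\R^J\times Z$ for some set $Z$.
\end{enumerate}
\end{assumption}

The taste shock $\bm e$ may still depend on $\bm\varepsilon$. Let $W_d(\xi,z)$ be the expected maximal utility of group $d$, and put $z_0=0$.

\begin{proposition}\label{p:shift}
Suppose that Assumptions~\ref{a:data}, \ref{a:excl}, and~\ref{a:shift} hold. Then every $\tau_d$ is identified. Moreover:
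\begin{enumerate}
\item If some $\tau_d$ is irrational, then $\beta$ is identified up to positive scale and the shocks are identified up to \eqref{eq:norm}.
\item If $K=1$ and $h>0$ is an integer combination of the $\tau_d$, then every observationally equivalent structure can be transformed by \eqref{eq:norm} so that $\tilde\beta=\beta$ and
\[
\lvert\tilde W_d(\xi,z)-W_d(\xi,z)\rvert\leq\frac h2\,\lvert\beta\rvert\max_{y,y'\in Y}\lvert z_y-z_{y'}\rvert
\qquad\text{for all }(\xi,z)\in M,\ d\in D.
\]
\end{enumerate}
\end{proposition}

By part (i), three groups identify the shocks for all but countably many values of $\tau_2$, whatever the distribution of $(\bm e,\bm\varepsilon)$. Corollaries~\ref{c:iv} and~\ref{c:dist} then apply. Part (ii) shows that little is lost at most rational values. If $\tau_2$ has denominator $n$ in lowest terms, one can take $h=1/n$. With two groups one can take $h=1$. The constant in the bound does not depend on the number of goods.

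\section{Conclusion}\label{sec:conclusion}

Demand shocks are the source of endogeneity in multinomial choice models, but they are also a source of variation that bounded covariates lack. Generically, two groups of consumers are enough to recover them. Identification of demand then reduces to a linear instrumental variables problem for the mean slopes, and the shocks can take the place of special covariates. Two questions remain open: how precisely the model can be estimated with two groups, and whether two groups suffice without any rank condition under Assumption~\ref{a:shift} when $J\geq2$.

\begin{thebibliography}{99}
\small
\bibitem[Allen and Rehbeck(2019)]{ar19} Allen, R. and J. Rehbeck (2019). Identification with additively separable heterogeneity. \emph{Econometrica} 87, 1021--1054.
\bibitem[Allen and Rehbeck(2020)]{ar20} Allen, R. and J. Rehbeck (2020). Identification of random coefficient latent utility models. arXiv:2003.00276.
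\bibitem[Berry(1994)]{berry94} Berry, S. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics} 25, 242--262.
\bibitem[Berry et al.(2013)]{bgh} Berry, S., A. Gandhi, and P. Haile (2013). Connected substitutes and invertibility of demand. \emph{Econometrica} 81, 2087--2111.
\bibitem[Berry and Haile(2014)]{bh14} Berry, S. and P. Haile (2014). Identification in differentiated products markets using market level data. \emph{Econometrica} 82, 1749--1797.
\bibitem[Berry and Haile(2024)]{bh24} Berry, S. and P. Haile (2024). Nonparametric identification of differentiated products demand using micro data. \emph{Econometrica} 92, 1135--1162. arXiv:2204.06637.
\bibitem[Berry et al.(1995)]{blp95} Berry, S., J. Levinsohn, and A. Pakes (1995). Automobile prices in market equilibrium. \emph{Econometrica} 63, 841--890.
\bibitem[Berry et al.(2004)]{blp04} Berry, S., J. Levinsohn, and A. Pakes (2004). Differentiated products demand systems from a combination of micro and macro data: The new car market. \emph{Journal of Political Economy} 112, 68--105.
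\bibitem[Borusyak et al.(2026)]{bchl} Borusyak, K., J. Chen, P. Hull, and L. Lei (2026). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.
\bibitem[Dunker et al.(2022)]{dhk} Dunker, F., S. Hoderlein, and H. Kaido (2022). Nonparametric identification of random coefficients in endogenous and heterogeneous aggregate demand models. arXiv:2201.06140.
\bibitem[Fox and Gandhi(2016)]{foxgandhi} Fox, J. and A. Gandhi (2016). Nonparametric identification and estimation of random coefficients in multinomial choice models. \emph{RAND Journal of Economics} 47, 118--139.
\bibitem[Fox et al.(2012)]{fkrb} Fox, J., K. Kim, S. Ryan, and P. Bajari (2012). The random coefficients logit model is identified. \emph{Journal of Econometrics} 166, 204--212.
\bibitem[Gaillac and Gautier(2021)]{gg} Gaillac, C. and E. Gautier (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.
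\bibitem[Jenssen and Kogan(2010)]{jk} Jenssen, H. K. and I. Kogan (2010). Systems of hyperbolic conservation laws with prescribed eigencurves. \emph{Journal of Hyperbolic Differential Equations} 7, 211--254.
\bibitem[Kashaev(2022)]{kashaev} Kashaev, N. (2022). Identification and estimation of multinomial choice models with latent special covariates. arXiv:1811.05555, version of March 2022.
\bibitem[Lewbel(2000)]{lewbel} Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics} 97, 145--177.
\bibitem[Masten(2018)]{masten} Masten, M. (2018). Random coefficients on endogenous variables in simultaneous equations models. \emph{Review of Economic Studies} 85, 1193--1250.
\bibitem[McFadden(1981)]{mcfadden} McFadden, D. (1981). Econometric models of probabilistic choice. In C. Manski and D. McFadden (eds.), \emph{Structural Analysis of Discrete Data with Econometric Applications}, 198--272. MIT Press.
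\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Inversion and Symmetry}\label{app:prelim}

I first prove two standard properties of demand in the form used below. For the first, it is convenient to allow goods to be unavailable.

Let $\bar U$ be the set of vectors $u\in[-\infty,\infty)^{Y}$ with at least one finite coordinate, where vectors that differ by a constant are identified. Representing each point by the vector with $\max_yu_y=0$ makes $\bar U$ a compact subset of $[-\infty,0]^Y$. Identifying $\xi$ with $(0,\xi)$ makes $\R^J$ an open dense subset of $\bar U$. Translation by a finite vector is a homeomorphism of $\bar U$.

Let $\bm\eta$ have a positive density on $\R^J$, put $\bm\eta_0=0$, and let $S_y(u)$ be the probability that $y$ maximizes $u_y+\bm\eta_y$.

\begin{lemma}\label{l:inv}
The map $S=(S_y)_{y\in Y}$ is a homeomorphism from $\bar U$ onto the probability simplex, and $S_y(u)>0$ if and only if $u_y$ is finite.
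\end{lemma}

\begin{proof}
Ties for the maximum have probability zero, so $S$ is continuous by dominated convergence. The last claim follows from positivity of the density.

Suppose that $S(u)=S(u')$. Then $u$ and $u'$ have the same finite coordinates. If $u'-u$ is not constant on these coordinates, let $A$ be the set on which it is largest. Every consumer who chooses from $A$ at $u$ also does so at $u'$, and a nonempty open set of values of $\bm\eta$ switches into $A$. This contradicts $S(u)=S(u')$, so $S$ is injective.

By invariance of domain, $S(\R^J)$ is open in the interior of the simplex. It is also relatively closed, being the intersection of that interior with the compact set $S(\bar U)$. Hence it is the whole interior, and $S$ is onto. A continuous bijection between compact metric spaces is a homeomorphism.
\end{proof}

Under Assumption~\ref{a:excl}, $z\bm v+\bm\varepsilon$ has a positive density in each group, and $\sigma_d$ is continuous. By Lemma~\ref{l:inv} and invariance of domain, the maps $(\xi,z)\mapsto(\sigma_0(\xi,z),z)$ and $(\xi,z)\mapsto(\tilde\sigma_0(\xi,z),z)$ are homeomorphisms onto the same open set. So $\Phi$ is well defined and continuous. Under the competing structure, the observables satisfy $\bm s_d=\tilde\sigma_d(\tilde\sigma_0^{-1}(\bm s_0,\bm z),\bm z)$ almost surely, where the inverse is in the first argument. Observational equivalence gives the same equality under the true structure. This is \eqref{eq:oe} almost surely, and continuity extends it to $M$.

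\begin{lemma}\label{l:sym}
Under Assumptions~\ref{a:excl} and~\ref{a:smooth}, for $d=0,1$, the matrix $H_d$ is symmetric and positive definite, and $\partial_{z^k}\sigma_d$ is symmetric for every $k$.
\end{lemma}

\begin{proof}
Fix $\xi$ and all columns of $z$ other than $z^k$. For a consumer $(v,\varepsilon)$, let $U(z^k)$ be her maximal utility. If $v_k\neq0$, put $V(z^k)=[U(z^k)-U(0)]/v_k$. If $v_k=0$, her choice $y$ does not depend on $z^k$, and I put $V(z^k)=z_{yk}$, with $z_{0k}=0$.

In both cases $V(0)=0$ and $V$ is $1$-Lipschitz in the maximum norm. At any given $z^k$, the gradient of $V$ exists almost surely and equals the vector of purchase indicators. By dominated convergence, $\sigma_d$ is the gradient in $z^k$ of $\int V\,dF_d$. Since $\sigma_d$ is continuously differentiable, $\partial_{z^k}\sigma_d$ is symmetric.

The same argument applies to $\xi$, whose coefficient is one. In that case $V$ is convex, so $H_d$ is positive semidefinite. It is nonsingular by assumption.
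\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}

Take an observationally equivalent structure. By the implicit function theorem, $\Phi$ is twice continuously differentiable. Put $B=\partial_\xi\Phi$ and $C^k=\partial_{z^k}\Phi$. Objects with tildes are evaluated at $(\Phi(\xi,z),z)$.

\medskip\noindent\emph{Step 1. The matrices $B$ and $C^k$ commute with $N$ on $M^\circ$.}
Differentiating \eqref{eq:oe} gives, for $d=0,1$,
\begin{equation}\label{eq:chain}
\tilde H_dB=H_d,\qquad \tilde H_dC^k=\partial_{z^k}\sigma_d-\partial_{z^k}\tilde\sigma_d .
\end{equation}
By Lemma~\ref{l:sym}, the right-hand sides are symmetric. Let $\tilde N=\tilde H_0^{-1}\tilde H_1$, and let $T$ be any matrix such that $\tilde H_0T$ and $\tilde H_1T$ are symmetric. Then
\[
\tilde H_0\tilde NT=\tilde H_1T=T\tr\tilde H_1=T\tr\tilde H_0\tilde N=\tilde H_0T\tilde N .
\]
So $B$ and $C^k$ commute with $\tilde N$. The first equation in \eqref{eq:chain} shows that $B$ is invertible and that $N=B^{-1}\tilde NB$. Hence $N=\tilde N$.

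\medskip\noindent\emph{Step 2. At a regular market in $M^\circ$, $B$ and $C^k$ are multiples of the identity.}
Near such a market the eigenvalues of $N$ are distinct. By Step~1, there are continuously differentiable functions $\lambda_j$ and $\mu_{jk}$ such that
\begin{equation}\label{eq:eig}
Br_j=\lambda_jr_j,\qquad C^kr_j=\mu_{jk}r_j .
\end{equation}
Since $\ell_i\tr r_j=0$ for $i\neq j$, also $\ell_i\tr B=\lambda_i\ell_i\tr$ and $\ell_i\tr C^k=\mu_{ik}\ell_i\tr$. Equality of mixed partial derivatives gives
\[
(\partial_j^kB)r_j=\sum_{y,y'}r_{j,y}\,r_{j,y'}\frac{\partial^2\Phi}{\partial\xi_y\,\partial z_{y'k}}=(\partial_j^\xi C^k)r_j .
\]
Call this vector $\Gamma$. Apply $\partial_j^k$ to the first equation in \eqref{eq:eig} and $\partial_j^\xi$ to the second:
\begin{align*}
\Gamma+B\,\partial_j^kr_j&=(\partial_j^k\lambda_j)\,r_j+\lambda_j\,\partial_j^kr_j,\\
\Gamma+C^k\,\partial_j^\xi r_j&=(\partial_j^\xi\mu_{jk})\,r_j+\mu_{jk}\,\partial_j^\xi r_j .
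\end{align*}
Premultiplying by $\ell_i\tr$ with $i\neq j$ gives two expressions for $\ell_i\tr\Gamma$. Equating them, and then exchanging $i$ and $j$, I get for every $k$
\begin{equation}\label{eq:two}
(\lambda_j-\lambda_i)\,b^k_{ij}=(\mu_{jk}-\mu_{ik})\,a_{ij},\qquad
(\lambda_j-\lambda_i)\,b^k_{ji}=(\mu_{jk}-\mu_{ik})\,a_{ji}.
\end{equation}

Suppose that $i$ and $j$ are linked. Using \eqref{eq:two} for a $k$ with $\Delta^k_{ij}\neq0$ gives $\lambda_i=\lambda_j$. Moreover, $a_{ij}$ and $a_{ji}$ are not both zero, so \eqref{eq:two} then gives $\mu_{ik}=\mu_{jk}$ for every $k$. The graph is connected, so $\lambda_j$ and $\mu_{jk}$ do not depend on $j$.

\medskip\noindent\emph{Step 3. The map $\Phi$ is affine.}
Regular markets are dense. By continuity, $B=\lambda I$ and $C^k=\mu_kI$ on all of $M^\circ$ for some functions $\lambda$ and $\mu_k$. On any open box in $M^\circ$, the component $\Phi_y$ therefore depends on $(\xi_y,z_y)$ alone. Thus $\lambda=\partial\Phi_1/\partial\xi_1=\partial\Phi_2/\partial\xi_2$ depends only on $(\xi_1,z_1)$ and also only on $(\xi_2,z_2)$. So it is constant on the box, and the same holds for each $\mu_k$.

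Since $M^\circ$ is connected, $\lambda$ and $\mu$ are constant on it, and $\Phi=\lambda\xi+z\mu+c$ there. Continuity extends this to $M$. Finally, $\lambda\tilde H_0=H_0$ implies $\lambda>0$. \qed

\subsection{Proof of Corollaries~\ref{c:iv} and~\ref{c:dist}}

For Corollary~\ref{c:iv}, note that the competing structure's shock is a function of $(\bm s_0,\bm z)$. Its joint distribution with $\bm x$ is therefore that of $\Phi(\bm\xi,\bm z)$. Hence
\[
0=\operatorname{Cov}(\bm x,\lambda\bm\xi_1+\bm z_1\tr\mu+c_1)=\operatorname{Cov}(\bm x,\bm z_1)\mu,
\]
and $\mu=0$. In market $(\xi,z)$, the competing structure predicts demand $\tilde\sigma_d(\lambda\xi+c,z')$ at $z'$. By \eqref{eq:oe}, this equals $\sigma_d(\xi,z')$.

For Corollary~\ref{c:dist}, transform the competing structure by \eqref{eq:norm} so that $\Phi(\xi,z)=\xi$ on $M$. The two structures then have the same distribution of $(\bm\xi,\bm z)$, and $\tilde\sigma_d=\sigma_d$ on $M$. This equality holds on $\R^J\times Z$ for some open set $Z$: by assumption in case (i), and by analytic continuation from a box in $M^\circ$ in case (ii).

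The share of the outside option is $\Pr(z\bm v+\bm\varepsilon\leq-\xi\mid\bm d=d)$. So the two structures agree on
\[
\E\left[\exp\left(\mathrm{i}\,\omega\tr z\bm v+\mathrm{i}\,\omega\tr\bm\varepsilon\right)\mid\bm d=d\right]
\]
for all $\omega\in\R^J$ and $z\in Z$. By the exponential moment condition this expression is real analytic in $z$, so they agree for all $z$. When $\omega\neq0$, the vector $z\tr\omega$ ranges over $\R^K$. The characteristic functions of $F_d$ and $\tilde F_d$ thus coincide on a dense set, and $\tilde F_d=F_d$. The converse is immediate from \eqref{eq:u}. \qed

\subsection{Proof of Proposition~\ref{p:logit} and Corollary~\ref{c:generic}}

Let $\mathcal H(\xi,z)$ list the entries of $H_0$, $H_1$, and their first derivatives.

\begin{lemma}\label{l:poly}
For each $k$ there is a polynomial $P_k$, the same for all structures, with the following property. Under Assumptions~\ref{a:excl} and~\ref{a:smooth}, $P_k(\mathcal H)\neq0$ if and only if the eigenvalues of $N$ are distinct and $\Delta^k_{ij}\neq0$ for all $i\neq j$.
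\end{lemma}

\begin{proof}
Suppose that the eigenvalues are distinct, and take $\ell_i=H_0r_i$. Apply a directional derivative $\partial$ to $(H_1-\rho_jH_0)r_j=0$ and premultiply by $r_i\tr$, $i\neq j$. This gives
\[
(\rho_j-\rho_i)\,\ell_i\tr\partial r_j=r_i\tr(\partial H_1-\rho_j\,\partial H_0)\,r_j .
\]
So $(\rho_i-\rho_j)^2\Delta^k_{ij}$ is a fixed polynomial in $(\mathcal H,\rho_i,\rho_j,r_i,r_j)$ that is homogeneous of degree three in each of $r_i$ and $r_j$. Its square can be written as a polynomial $\Pi(\mathcal H,\rho_i,\rho_j,r_ir_i\tr,r_jr_j\tr)$ that is homogeneous of degree three in each of the last two arguments.

Let $A(\rho)$ be the adjugate of $H_1-\rho H_0$. When $\rho_i$ is simple, $A(\rho_i)$ is a nonzero multiple of $r_ir_i\tr$. Hence
\[
\prod_{i\neq j}(\rho_i-\rho_j)\,\Pi\big(\mathcal H,\rho_i,\rho_j,A(\rho_i),A(\rho_j)\big)
\]
is nonzero exactly under the stated conditions. It is a symmetric polynomial in the roots of $\det(H_1-\rho H_0)$, with coefficients polynomial in $\mathcal H$. Multiplying it by a large power of $\det H_0>0$ gives a polynomial in $\mathcal H$.
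\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:logit}]
Rescale so that $\kappa=1$. Demand is the expectation of logit probabilities. These have bounded derivatives and a positive definite Jacobian in the utilities, and $\E\lVert\bm v\rVert^2<\infty$. So Assumption~\ref{a:smooth} holds.

If $\bm v$ has the same distribution in both groups, then $N=I$ and no market is regular. Suppose from now on that the distributions differ. I first find regular markets with very low qualities, possibly outside $M$, and then use analyticity in $\xi$.

\medskip\noindent\emph{Step 1. Choice of $k$.}
The function $R=m_1/m_0$ is real analytic on $Q$. If $R(2q)=R(q)$ on $Q$, then $R(q)=\lim_nR(2^{-n}q)=1$ by dominated convergence. The two moment generating functions would then agree on an open set, which is impossible. So $R(2q)-R(q)$ is not identically zero. In particular, there is a $k$ such that $R_k=\partial R/\partial q_k$ is not identically zero. Fix this $k$.

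\medskip\noindent\emph{Step 2. Expansion at low qualities.}
Put $t_y=e^{\xi_y}$ and $\bm w_y=\exp(z_y\tr\bm v+\bm\theta_y)$. Let $L_d$ be $H_d$ with its $i$-th row divided by $t_i$, for every $i$. Then $N=L_0^{-1}L_1$ and
\[
L_{d,ij}=\E\left[\frac{\mathbf 1\{i=j\}\,\bm w_i}{1+t\tr\bm w}-\frac{t_j\bm w_i\bm w_j}{(1+t\tr\bm w)^2}\ \middle|\ \bm d=d\right].
\]
Locally in $(t,z)$, every derivative of the integrand is bounded by a finite sum of multiples of terms $\lVert\bm v\rVert^n\bm w_{y_1}\cdots\bm w_{y_m}$ with $m\geq1$. Sums of rows of $z$ lie in the open cone $Q$, so Assumption~\ref{a:logit} gives these terms an integrable local bound. Hence $L_d$ is infinitely differentiable on $[0,\infty)^J\times Q^J$, up to the boundary.

Put $\pi_i=\E e^{\bm\theta_i}$ and $\pi_{ij}=\E e^{\bm\theta_i+\bm\theta_j}$. For $i\neq j$,
\[
L_{d,ii}=\pi_i\,m_d(z_i)+O(\lVert t\rVert),\qquad
L_{d,ij}=-t_j\,\pi_{ij}\,m_d(z_i+z_j)+O(\lVert t\rVert^2).
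\]
At $t=0$, therefore, $N$ is diagonal with entries $R(z_1),\dots,R(z_J)$.

Take a $z$ for which these entries are distinct. Near $(0,z)$, the eigenvalues and the eigenvectors normalized by $r_{j,j}=\ell_{j,j}=1$ are smooth. At $t=0$, both $r_j$ and $\ell_j$ equal the $j$-th unit vector. For $i\neq j$, the $i$-th row of $(L_1-\rho_jL_0)r_j=0$ gives
\begin{equation}\label{eq:r}
r_{j,i}=t_j\,\frac{\pi_{ij}}{\pi_i}\,g(z_i,z_j)+O(\lVert t\rVert^2),
\end{equation}
where
\[
g(p,q)=\frac{f(p,q)}{R(p)-R(q)},\qquad f(p,q)=\frac{m_0(p+q)}{m_0(p)}\,[R(p+q)-R(q)].
\]
The remainder in \eqref{eq:r} is smooth and vanishes to second order at $t=0$ for all nearby $z$. It therefore remains $O(\lVert t\rVert^2)$ after applying $\partial/\partial z_{yk}$ or $\partial/\partial\xi_y=t_y\,\partial/\partial t_y$.

Now set $t_1=\dots=t_J=\delta$. Let $g_k$ and $f_k$ denote derivatives in the $k$-th coordinate of the second argument. All first derivatives of $r_j$ in $(\xi,z)$ are $O(\delta)$, and $r_j$ and $\ell_i$ are within $O(\delta)$ of unit vectors. So
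\[
a_{ij}=\delta\,\frac{\pi_{ij}}{\pi_i}\,g(z_i,z_j)+O(\delta^2),\qquad
b^k_{ij}=\delta\,\frac{\pi_{ij}}{\pi_i}\,g_k(z_i,z_j)+O(\delta^2).
\]
With $\Omega(p,q)=g(p,q)g_k(q,p)-g(q,p)g_k(p,q)$, it follows that
\begin{equation}\label{eq:Delta}
\Delta^k_{ij}=\delta^2\,\frac{\pi_{ij}^2}{\pi_i\pi_j}\,\Omega(z_i,z_j)+O(\delta^3).
\end{equation}

\medskip\noindent\emph{Step 3. The leading term is nonzero for a dense set of $z$.}
By the quotient rule,
\begin{align*}
[R(p)-R(q)]^3\,\Omega(p,q)={}&f(p,q)f(q,p)\,[R_k(p)+R_k(q)]\\
&+[R(p)-R(q)]\,[f(q,p)f_k(p,q)-f(p,q)f_k(q,p)].
\end{align*}
The right-hand side is real analytic on $Q\times Q$. At $p=q$ it equals $2f(q,q)^2R_k(q)$, which is not identically zero by Step~1. So there is an open dense set of $z\in Q^J$ on which the $R(z_i)$ are distinct and $\Omega(z_i,z_j)\neq0$ for all $i\neq j$. For each such $z$, \eqref{eq:Delta} and Lemma~\ref{l:poly} show that $P_k(\mathcal H(\xi,z))\neq0$ for some $\xi$.

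\medskip\noindent\emph{Step 4. Continuation in $\xi$.}
Each entry of $\mathcal H$ is the expectation of a polynomial in the logit probabilities, multiplied either by one or by a coordinate of $\bm v$. For complex $\xi$ with all $\lvert\operatorname{Im}\xi_y\rvert<\pi/4$,
\[
\operatorname{Re}(1+t\tr\bm w)\geq\Big(1+\sum_y\lvert t_y\rvert\bm w_y\Big)\Big/\sqrt2 .
\]
On this region the logit probabilities are thus holomorphic and bounded by $\sqrt2$. Hence $\xi\mapsto P_k(\mathcal H(\xi,z))$ is real analytic on $\R^J$. For each $z$ from Step~3 it is nonzero on a dense set of $\xi$. So $P_k(\mathcal H)\neq0$ on a dense subset of $\R^J\times Q^J$, which contains the open set $M^\circ$. All markets in this subset are regular.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:generic}]
Apply the previous proof to $(F_0^*,F_1^*)$ with $Q=\R^K$. It gives a $k$ and a countable dense set of markets at which $P_k(\mathcal H^*)\neq0$. The mixtures satisfy Assumptions~\ref{a:excl} and~\ref{a:smooth}, and their derivatives are $(1-\alpha)\mathcal H+\alpha\mathcal H^*$. At each of these markets, $P_k((1-\alpha)\mathcal H+\alpha\mathcal H^*)$ is a polynomial in $\alpha$ that is nonzero at $\alpha=1$. It has finitely many roots. For $\alpha$ outside the countable union of these roots, all of these markets are regular.
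\end{proof}

\subsection{Proof of Proposition~\ref{p:shift}}

Let $\bm\eta$ and $\tilde{\bm\eta}$ have positive densities on $\R^J$ and finite means. Let $S$ and $\tilde S$ be their share maps from Lemma~\ref{l:inv}, and put $\Psi=\tilde S^{-1}\circ S$. Define $G(u)=\E\max_y(u_y+\bm\eta_y)$, and define $\tilde G$ in the same way. The main step is the following maximum principle.

\begin{lemma}\label{l:max}
Suppose that $\E\bm\eta=\E\tilde{\bm\eta}$, that $\gamma\in\R^Y$ has distinct coordinates, and that $\Psi(u+\gamma)=\Psi(u)+\gamma$ on $\bar U$. Then
\[
\sup_u\lvert\tilde G(u)-G(u)\rvert\leq\tfrac12\big(\max_y\gamma_y-\min_y\gamma_y\big).
\]
\end{lemma}

\begin{proof}
The function $\Lambda=\tilde G-G$ is unchanged when a constant is added to $u$, and it is continuous on $\bar U$ by dominated convergence. Let $u^*$ maximize $\lvert\Lambda\rvert$. The derivative of $\Lambda$ in a finite coordinate $y$ is $\tilde S_y-S_y$, and it vanishes at $u^*$. In the other coordinates both shares are zero. So $\Psi(u^*)=u^*$. It follows that $\Psi$ fixes $u^*+n\gamma$ for every integer $n$. In other words, $\tilde S=S$ at all of these points.

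Put $\phi(t)=\gamma\tr S(u^*+t\gamma)$ and $\tilde\phi(t)=\gamma\tr\tilde S(u^*+t\gamma)$. These are the derivatives of the convex functions $G(u^*+t\gamma)$ and $\tilde G(u^*+t\gamma)$. They are nondecreasing, take values between $\min_y\gamma_y$ and $\max_y\gamma_y$, and agree at the integers. Therefore
\[
\int_\R\lvert\tilde\phi(t)-\phi(t)\rvert\,dt\leq\sum_{n\in\mathbb Z}[\phi(n+1)-\phi(n)]\leq\max_y\gamma_y-\min_y\gamma_y .
\]
The coordinates of $\gamma$ are distinct. So, as $t\to\infty$ or $t\to-\infty$, the point $u^*+t\gamma$ converges in $\bar U$ to a point with a single finite coordinate $y$. At such a point $\Lambda=\E\tilde{\bm\eta}_y-\E\bm\eta_y=0$. The integral above is the total variation of $t\mapsto\Lambda(u^*+t\gamma)$, and hence is at least $2\lvert\Lambda(u^*)\rvert$.
\end{proof}

Now take two observationally equivalent structures. By Assumption~\ref{a:excl}(iii), $Z$ is the closure of an open set. For $z\in Z$, put $\bm\eta=z\bm e+\bm\varepsilon$ and $\gamma=(0,z\beta)$, and define $\tilde{\bm\eta}$ and $\tilde\gamma$ in the same way. Then $\Phi(\cdot,z)=\Psi$ on $\R^J$, and \eqref{eq:oe} becomes
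\begin{equation}\label{eq:conj}
\Psi(u+\tau_d\gamma)=\Psi(u)+\tilde\tau_d\tilde\gamma,\qquad d\in D .
\end{equation}
By Lemma~\ref{l:inv} and density, this holds on all of $\bar U$, and $\Psi$ preserves the set of finite coordinates.

\medskip\noindent\emph{Step 1. The $\tau_d$ are identified.}
Take $z\in Z$ with $\gamma_1=z_1\tr\beta\neq0$. Consider the points at which only $u_0$ and $u_1$ are finite, and index them by $t=u_1-u_0$. On these points $\Psi$ acts as the increasing homeomorphism $\psi$ of $\R$ defined by
\[
\Pr(\tilde{\bm\eta}_1+\psi(t)>0)=\Pr(\bm\eta_1+t>0).
\]
By \eqref{eq:conj}, $\psi(t+\tau_d\gamma_1)=\psi(t)+\tilde\tau_d\tilde\gamma_1$. The case $d=1$ shows that $\lambda=\tilde\gamma_1/\gamma_1$ is positive and that $\psi(t)-\lambda t$ is periodic, hence bounded. Iterating the equation for any other $d$ shows that $n(\tilde\tau_d-\tau_d)\tilde\gamma_1$ is bounded in $n$. Hence $\tilde\tau_d=\tau_d$.

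\medskip\noindent\emph{Step 2. In cases (i) and (ii), $\tilde\beta$ is a positive multiple of $\beta$.}
For $K=1$ this follows from $\lambda>0$. Suppose instead that some $\tau_d$ is irrational. The continuous function $\psi(t)-\lambda t$ has periods $\gamma_1$ and $\tau_d\gamma_1$, so it is constant. Thus $\tilde{\bm\eta}_1$ is distributed as $\lambda\bm\eta_1$ plus a constant. Comparing variances gives
\[
(q\tr\beta)^2\operatorname{Var}(q\tr\tilde{\bm e}+\tilde{\bm\varepsilon}_1)=(q\tr\tilde\beta)^2\operatorname{Var}(q\tr\bm e+\bm\varepsilon_1)
\]
for all $q=z_1$ in a nonempty open set. Both sides are polynomials, so the equality holds on $\R^K$. The variance on the right is positive for every $q$ by Assumption~\ref{a:excl}(ii). Therefore $q\tr\beta=0$ implies $q\tr\tilde\beta=0$, and $\tilde\beta=\lambda\beta$.

\medskip\noindent\emph{Step 3. Conclusion.}
Transform the competing structure by \eqref{eq:norm} so that $\tilde\beta=\beta$, $\E\tilde{\bm e}=\E\bm e$, and $\E\tilde{\bm\varepsilon}=\E\bm\varepsilon$. Let $h>0$ be an integer combination of the $\tau_d$. By \eqref{eq:conj}, $\Psi(u+h\gamma)=\Psi(u)+h\gamma$.

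Since $\beta\neq0$, the coordinates of $\gamma$ are distinct for a dense set of $z\in Z$. For these $z$, apply Lemma~\ref{l:max} to $h\gamma$. Because $W_d(\xi,z)=G((0,\xi)+\tau_d\gamma)$, it gives
\[
\lvert\tilde W_d(\xi,z)-W_d(\xi,z)\rvert\leq\frac h2\max_{y,y'\in Y}\lvert(z_y-z_{y'})\tr\beta\rvert .
\]
Both sides are continuous in $z$, so the inequality holds on $M$. This proves (ii).

If some $\tau_d$ is irrational, $h$ can be taken arbitrarily small, and so $\tilde W_0=W_0$ on $M$. Differentiating in $\xi$ gives $\tilde\sigma_0=\sigma_0$, and hence $\Phi(\xi,z)=\xi$ for the transformed structure. This proves (i). \qed

\end{document}
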